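# Backward-Stable Integration of Piecewise-Affine Velocity Fields: Polynomial Time in 2D, PSPACE-Hard in 3D

Claude

*Autonomous unpublished manuscript*

## Abstract

CPAB transformations are obtained by integrating Continuous Piecewise-Affine (CPA) velocity fields. In 1D they have a closed form. In higher dimensions, the number of cell crossings on a trajectory can be exponential in the bit length of the field. We determine when this cost can be avoided, for rational CPA fields on a tessellated box that do not point outward on its boundary. Accuracy is measured in the backward sense: the output must be the endpoint of a curve that obeys the field up to a total perturbation of 2^(−b). In 2D we give a deterministic solver whose running time is polynomial in b and the input length, hence polylogarithmic in the magnitude of the velocities and in the integration time. It assumes no transversality, hyperbolicity or shape regularity. In 3D the same task is PSPACE-hard, already for the multiples of one field on one tessellation.

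## 1. Introduction

Inference over transformations rests on the ability to evaluate them. Freifeld, Hauberg, Batmanghelich and Fisher [15] introduced CPA-Based (CPAB) transformations for this reason. They integrated 1D fields in closed form, and expressed trajectories in 2D and 3D as compositions of affine flows, one per cell crossing. Such a composition can be very long. A vortex whose angular speed is an s-bit number produces about 2^s crossings, so following the trajectory cell by cell takes exponential time. We ask whether some other method can do in 2D and 3D what the closed form does in 1D.

**The input.** Let n ∈ {1, 2, 3}. Let Ω ⊂ Rⁿ be an axis-parallel box, tessellated face to face into N simplices with rational vertices. A CPA field v = v^θ is given by the list θ of its rational values at the vertices. Throughout, *the outward normal component of v on ∂Ω is at most zero*. This includes the boundary constraint of [15]. We write φ^θ(x, t) for the flow and T^θ = φ^θ(·, 1). The input also contains a rational x ∈ Ω, and s denotes its total length in bits. Since φ^θ(·, t) = T^(tθ), integration times written in binary are covered too.

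**The output.** A *pseudo-trajectory* is a piecewise absolutely continuous curve z : [0, 1] → Ω with finitely many jumps, possibly at its ends. Its *defect* is

∫₀¹ |z′ − v(z)| dt + (the sum of the lengths of the jumps).  (1)

A *δ-solution* is a rational endpoint of a pseudo-trajectory that starts at x and has defect at most δ.

**Remark 1.** The defect is the total over the whole curve, however many cells it crosses. If v is L-Lipschitz, Grönwall's inequality puts every δ-solution within δe^L of T^θ(x). For ill-conditioned inputs the two can be far apart. Proposition 1 explains why we do not ask for small forward error on all inputs.

**Polynomial time in 2D.** Our main result, Theorem 1, computes a 2^(−b)-solution for n ≤ 2 in time polynomial in s and b. It covers all such inputs, including those with grazing trajectories, degenerate limit cycles or very thin cells.

**Why the plane is special.** A planar trajectory meets a transversal segment in monotone order. We equip polynomially many transversals with metrics of polynomial total length. A revolution that moves far in these metrics uses up part of that length. A revolution that barely moves certifies that the return map is holomorphic on a large disc. Exponentially many revolutions can then be skipped by extrapolation.

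**Hardness in 3D.** For n = 3, a 2^(−b)-solution can be computed in polynomial space, but not in polynomial time unless P = PSPACE (Theorem 2).

**Remark 2.** These are worst-case results in the Turing model. We have not optimized the polynomial and make no claim about practical speed.

## 2. Related Work

**CPAB transformations.** The 1D closed form of [15] was complemented by closed-form gradients in [18], and gradient computations on fine tessellations were accelerated in [2]. CPAB maps are bi-Lipschitz but need not be differentiable [1]. We do not use differentiability.

**Following the cells.** A CPA trajectory switches cells finitely often in finite time [12], and this is robust under perturbations [24]. Solvers that move from one crossing to the next are used in visualization [7] and for recurrent networks [9]. They pay for each crossing. Scaling and squaring [3] takes logarithmically many steps, but stores the whole map on a grid whose size is exponential in the number of correct bits.

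**Skipping revolutions.** For planar piecewise-*constant* systems, reachability is decided by combining the Jordan curve theorem with explicit iteration of affine return maps [4, 5]. Curves on triangulated surfaces can be traced in compressed form [13]. We borrow this outline. Our return maps, however, are transcendental, and their singularities depend on the input.

Extrapolation in the number of revolutions is the classical multirevolution idea [22]; see [16] for analytic estimates of the kind used in Lemma 4. Braverman [10] computes exponentially long iterations of a fixed rational map near a parabolic point. What we add is a way to certify such skips uniformly, and a proof that polynomially many suffice for every planar CPA field.

**Complexity of flows.** Papadimitriou and Vishnoi [21] proved that approximate limit-cycle problems are PSPACE-complete for planar fields described by circuits. Planarity alone is therefore not enough, and our solver uses the explicit tessellation. We know of no earlier polynomial-time algorithm for our planar problem.

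Machines have been embedded in 3D motion [19], ray tracing [23], discontinuous 3D piecewise-constant systems [4] and discretized 5D neural ODEs [8]. Our 3D construction adapts the ideas of [19, 23, 4] to continuous fields and pseudo-trajectories.

## 3. The Proposed Solver

In this section n = 2. All proofs appear in the Supplemental Material, after the references.

### 3.1. Rooms and Gates

We first add −η(x₁ − c₁, 2(x₂ − c₂)) to v, where c is the center of Ω and η > 0. The field now points strictly inward on ∂Ω. In each triangle, the determinant and the discriminant of its matrix are quadratics in η with nonzero leading coefficients. Among any 4N + 1 values of η, one therefore gives every matrix distinct nonzero eigenvalues. We choose such an η, with polynomially many bits, so small that defects change by at most 2^(−b−1). Henceforth v and s refer to the modified input.

In a triangle, write v(x) = A(x − o). For each of its three edge normals n_e, cut it along the line ⟨n_e, A(x − o)⟩ = 0. We call the resulting convex polygons *rooms*. In a room, set

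Q(x) = det(x − o, A(x − o)).

**Lemma 1.** Let U be a room.

(i) Each side of U is an *entry*, *exit* or *invariant* side: throughout its relative interior, v points strictly in, strictly out or along it. The polynomial Q vanishes identically on a side exactly when that side is invariant.

(ii) Along a trajectory in U, Q is multiplied by e^(τ tr A) in time τ. An arc in U with positive duration and Q ≠ 0 meets ∂U at most at its ends. Every side through its final point is an exit side.

(iii) The forms

dσ = det(dx, v)/Q,  dχ = det(x − o, dx)/Q  (2)

are exact on each component of U \ {Q = 0}. Along trajectories, σ is constant and χ grows at unit rate.

The vertices of all the rooms split the sides into open segments. A *gate* is such a segment that lies in the interior of Ω and is not invariant. It leads from one room into another. There are G = O(N) gates.

Give each gate an affine coordinate u ∈ (0, 1). For either adjacent room, dσ restricts to h(u) du, where h is a ratio of nonzero polynomials of degrees at most 1 and 2. The *singular set* of the gate consists of 0, 1 and the complex roots of these four polynomials. It has at most eight points. Let d(u) be the distance from u to this set.

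**Lemma 2.** Let p be a rational point in the interior of U or on one of its entry gates, with Q(p) ≠ 0. Let τ* ≤ ∞ be the first positive time at which its trajectory meets ∂U. In time polynomial in s, r and the bit length of p, one can find a rational τ̂ ≤ τ* and certify one of the following:

- *exit*: τ* − τ̂ ≤ 2^(−r);
- *rest*: the speed at time τ̂ is at most 2^(−r).

The trajectory can be evaluated on [0, τ̂] to r bits in polynomial time. If τ* < ∞ and |Q| ≥ 2^(−r) at both ends of the arc, then τ* ≤ 2^poly(s,r).

Fix K = 2^poly(s) exceeding the diameter of Ω, the speeds and the Lipschitz constant. Take it large enough to exceed also the reciprocals of all nonzero lengths, separations and angles in the subdivision. We use two tolerances,

γ = 2^(−β),  ε = γ⁴,

where β is a sufficiently large polynomial in s + b.

A *step* from p applies Lemma 2 with 2^(−r) ≪ ε/K. Unless the outcome is rest, it returns a rational point p⁺ on an exit gate of U, within distance ε of the exact exit point. We choose p⁺ with Q(p⁺) ≠ 0 in the next room, and with a gate coordinate of O(β) bits.

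### 3.2. Laps and Leaps

Consider two runs of k ≤ G consecutive steps, a₀, …, a_k and a′₀, …, a′_k, written in gate coordinates. They are *parallel* if, for each i, the points a_i and a′_i lie on the same gate g_i at Euclidean distance more than γ. Put

Δ_i = a′_i − a_i,  Λ = min_i d(a_i)/|Δ_i|.  (3)

On g_i we use the coordinate w defined by u = a_i + Δ_i w.

**Lemma 3.** There is an absolute constant C₁ with the following property. Suppose two parallel runs have Λ ≥ 100C₁G, and let R = ⌊Λ/(C₁G)⌋.

(i) The exact flow carries the interval |w| ≤ R of g₀ through g₁, …, g_k. The resulting maps Ψ_i from g₀ to g_i, and the travel times, extend holomorphically to the disc |w| ≤ R. There |Ψ′_i − 1| ≤ 1/4 and the times are bounded by 2^poly(s,β). At rational points, all can be evaluated to r bits in polynomial time.

(ii) Steps started at a real point |w| ≤ R/2 of g₀ land on g₁, …, g_k, within 2Gε/γ of Ψ₁(w), …, Ψ_k(w), unless one reports rest.

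(iii) Each ratio Δ_i/Δ₀ is within a factor 4/3 of a number that depends only on the first run.

The next lemma performs exponentially many iterations at once.

**Lemma 4.** Let f and Θ be holomorphic near the disc |ξ| ≤ 10, bounded there by M ≥ 10, and real on the real axis. Suppose f is increasing on [−1, 1] and both functions can be evaluated there in polynomial time. Let 0 < ζ < 1/100, and let ξ₀ ∈ [0, 1/2] be rational with f(ξ₀) ≥ ξ₀ − ζ.

In time polynomial in log M, log(1/ζ) and the input length, one can find rationals ξ₀ < ⋯ < ξ_l ≤ 3/4 and integers m_j ≥ 1 such that

|ξ_(j+1) − f^(m_j)(ξ_j)| ≤ ζ,

all intermediate iterates lie in [0, 1], and one of the following is certified:

(a) |f(ξ_l) − ξ_l| ≤ 3ζ;

(b) f(ξ_l) ≥ max(ξ_l + ζ, 1/3).

For every m ≤ m_j, both f^m(ξ_j) and Σ_(i<m) Θ(f^i(ξ_j)) can be computed to r bits in polynomial time.

A *lap* is a run through gates g₀, …, g_k = g₀, where g₀, …, g_(k−1) are distinct. Suppose the last 2k steps, a₀, …, a_(2k), form two parallel laps with Λ ≥ 100C₁G. By Lemma 3, the exact return map of g₀ is

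w ↦ 1 + (Δ_k/Δ₀)Ψ_k(w).  (4)

Let f be this map in the coordinate ξ = 10w/R, let Θ be the return time, and let ξ₀ be the current point a_(2k). A *leap* does nothing if ξ₀ > 1/2. Otherwise it applies Lemma 4 with ζ = γ/(3K) and moves to ξ_l.

The solver keeps a list of *legs*. These are exact trajectory pieces with rational starting points and durations. A step contributes one leg. A leap contributes one leg for each j, lasting m_j laps up to a time error of ε.

> **Algorithm 1: Integrating a planar CPA field.**
>
> 1. Build the rooms. Move x by at most ε to a rational point inside a room, with Q ≠ 0.
> 2. Take a step. If it reports rest, go to 5.
> 3. If the new point is within γ of an earlier recorded point on an exit gate of the room just left, the list is *closed*: go to 5. Otherwise record the point.
> 4. If the last 2k steps, all taken since the last leap, form two parallel laps with Λ ≥ 100C₁G, leap. In case (a), append one more lap as a leg; the list is closed, so go to 5. In case (b), record ξ_l if the leap moved. Go to 2.
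> 5. Read off the position at time 1. If the list is too short, repeat its closed part or stand still, as specified in the proof of Theorem 1.

**Lemma 5.** The recorded points on each gate occur in strictly monotone order, and every use of Lemma 4 meets its hypotheses. If two recorded steps lead from a gate g to a gate g′, so does every step from g taken between them.

**Lemma 6.** Algorithm 1 takes O(G³β) steps and leaps, apart from its initial step.

**Lemma 7.** There is an absolute constant c such that, if the closed part of the list has diameter D ≤ K^(−c), then |v| ≤ K^c D on it.

**Theorem 1.** For n ≤ 2 and every input as in § 1, a 2^(−b)-solution can be computed deterministically in time polynomial in s and b.

**Corollary 1.** Let n ≤ 2. Suppose we are given an integer a ≥ 0 such that every δ-solution with δ ≤ 2^(−a) lies within 2^a δ of T^θ(x). Then T^θ(x) can be computed to b bits in time polynomial in s, b and a.

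This follows by applying Theorem 1 with a + b in place of b. Forward accuracy thus costs a polynomial in the logarithm of the condition number.

## 4. Limits of Fast Integration

**Three dimensions.** Theorem 1 has no 3D counterpart unless P = PSPACE.

**Theorem 2.** For n = 3, a 2^(−b)-solution can be computed in space polynomial in s and b. Computing one, with b in unary, is PSPACE-hard. Hardness holds on one fixed tessellation of a box, with θ restricted to integer multiples of one fixed rational field that vanishes on ∂Ω.

**Forward error.** Dropping the conditioning hypothesis from Corollary 1 would have a number-theoretic consequence.

**Proposition 1.** Suppose T^θ(x) can be computed to within 1/3 in polynomial time for all planar inputs. Then the sign of Σ b_i ln a_i can be decided in polynomial time, for binary integers a_i ≥ 2 and b_i.

Etessami, Stewart and Yannakakis [14] solve this comparison problem in polynomial time when the number of terms is fixed, or under number-theoretic conjectures. We know of no unconditional algorithm in general.

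## 5. Conclusion

With accuracy measured by the total defect, planar CPAB transformations can be evaluated in polynomial time, however many cell crossings their trajectories contain. In 3D the task is PSPACE-hard. Although the closed form of [15] is limited to 1D, the computational boundary therefore lies between 2D and 3D. We leave open whether small forward error is achievable in polynomial time for typical planar fields, and whether leaps can be made competitive in practice.

## Supplemental Material

We use two standard facts. Elementary functions can be evaluated to r bits in polynomial time when their arguments and values have polynomially many digits [11]. The complex roots of a rational polynomial can be approximated to r bits in polynomial time [20].

### A. Rooms

**Proof of Lemma 1.** The room is the intersection of a triangle with a closed sector at o of angle less than π. The three functions ⟨n_e, v⟩ do not vanish inside this sector.

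On a side contained in a triangle edge, the normal component of v is affine and does not change sign. On a side contained in a ray from o, it is proportional to the distance from o. This gives the three types of side. Since A is invertible, its invariant lines are exactly its real eigenlines through o. The zero set of Q consists of these lines and o. This proves (i).

In eigencoordinates centered at o, possibly complex, we have y_j(τ) = e^(λ_j τ) y_j(0), and Q is a nonzero multiple of y₁y₂. This gives the formula for Q along trajectories. Both forms in (2) are constant linear combinations of dy₁/y₁ and dy₂/y₂, so they are closed. The components of U \ {Q = 0} are convex. The forms take the values 0 and 1 on v. This proves (iii).

On an arc with Q ≠ 0, the polar angle about o is strictly monotone. Except at its ends, the arc therefore lies inside the sector. There each ⟨n_e, x⟩ is strictly monotone, so the arc also lies inside the triangle.

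A side through the final point is not invariant, since Q ≠ 0. If it lies on a ray, the arc reaches it transversally, so it is an exit side. If it lies on an edge with outward normal n_e, then ⟨n_e, x⟩ was increasing. Hence ⟨n_e, v⟩ > 0 inside the sector, and it is again an exit side. ∎

**Proof of Lemma 2.** Call a positive quantity *moderate* if it and its reciprocal are at most 2^poly. Since Q(p) is a nonzero rational, both eigencomponents of p − o have moderate modulus. Let μ be the largest real part of an eigenvalue. The affine trajectory x(τ) then satisfies

|x(τ) − o| ≍ |A(x(τ) − o)| ≍ e^(μτ),  (5)

up to moderate factors. Either μ = 0 or |μ| is moderate.

Choose a rational horizon H as follows.

- If μ > 0, take H = 1 + poly/μ so large that (5) forces τ* < H − 1.
- If μ = 0, the eigenvalues are ±iω. The trajectory leaves the sector before time π/ω, so take H just above 1 + π/ω.
- If μ < 0, take H = 1 + poly/|μ| so large that the speed is at most 2^(−r) from time H − 1 on.

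Here we use a time unit in which ‖A‖ ≤ 1, which changes the required precision only polynomially. On [0, H] the speed is moderate, and x(τ) can be evaluated in polynomial time. It suffices to approximate min(τ*, H) from below. We report rest if the result is at least H − 1, and exit otherwise.

The time τ₁ at which the trajectory leaves the sector is infinite, or is an explicit logarithm divided by λ₂ − λ₁, because y₂/y₁ is an exponential. On [0, τ₁], the affine function ℓ defining each triangle edge is monotone along the trajectory. Invariant edge lines are never reached and can be ignored.

For any other edge, put y(τ) = ℓ(x(τ)). We claim that |y| + |y′| + |y″| has a moderate lower bound m on [0, H]. If the normal n_e is not an eigenvector of Aᵀ, then (y′, y″) = (⟨n_e, v⟩, ⟨n_e, Av⟩) controls |v|. Otherwise y′ − λy is a nonzero rational constant, for a rational eigenvalue λ. The claim follows in both cases.

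Also |y‴| ≤ m′ for a moderate m′. If |y| ≤ ζ on an interval of length h ≤ 1, Taylor's formula gives m = O(ζ/h² + m′h). For any sufficiently small h and ζ ≪ mh², the set {|y| ≤ ζ} in [0, min(τ₁, H)] is therefore an interval shorter than h. Bisection with evaluation error ζ/2 locates the zero of an increasing y, or the end of the range if there is none, to within O(h). Taking the minimum over the edges gives min(τ*, H).

For the last assertion, the factors in (5) and both endpoint distances from o are controlled by s and r alone. Thus |μ|τ* ≤ poly(s, r), or else μ = 0 and τ* ≤ π/ω. ∎

### B. Return Maps

**Proof of Lemma 3.** Since d ≤ 1 and |Δ_i| ≥ γ/K, we have Λ ≤ K/γ. In particular ε/γ ≤ 1/Λ.

Consider the room between g_i and g_(i+1). Let h_i and h̃_(i+1) represent its form dσ on these two gates. Define

H(w) = ∫₀^w h_i(a_i + Δ_i z) dz / h_i(a_i),

and define H̃ in the same way from h̃_(i+1), a_(i+1) and Δ_(i+1). Each h has at most three zeros and poles, so |h′/h| ≤ 3/d. Hence

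|log H′(w)|, |log H̃′(w)| ≤ 6|w|/Λ  for |w| ≤ Λ/2.  (6)

Let w′ and w″ be the exact exit points of the trajectories from a_i and a′_i. They lie on g_(i+1), because a_(i+1) and a′_(i+1) are far from its ends compared with ε. Moreover |w′| ≤ ε/γ and |w″ − 1| ≤ ε/γ. The two arcs and the gate segments joining their ends lie in one component of U \ {Q = 0}. Conservation of σ gives

H̃(w″) − H̃(w′) = α_i H(1),  α_i = h_i(a_i)Δ_i / (h̃_(i+1)(a_(i+1))Δ_(i+1)).

By (6), α_i = 1 + O(1/Λ). For C₁ large, every product of at most G of these numbers lies in [3/4, 4/3]. The factors Δ telescope, which proves (iii).

By (6), H̃ is injective on |w| ≤ 8R and its image contains |w| ≤ 6R. Thus

ψ_i = H̃⁻¹(α_i H + H̃(w′))

is holomorphic on |w| ≤ 2R. It satisfies |ψ_i(0)| ≤ ε/γ and

ψ′_i = 1 + O(R/Λ) = 1 + O(1/(C₁G)).

For C₁ large, induction shows that Ψ_i = ψ_(i−1) ∘ ⋯ ∘ ψ₀ maps |w| ≤ R into |w| ≤ 3R/2. The derivative of every partial composition along these orbits is within 1/4 of 1.

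We next check that, for real |w| ≤ 2R, the point ψ_i(w) is the actual exit point. The set of w for which this holds contains 0.

- It is open. The arc lies inside the room and crosses both gates transversally, so nearby trajectories exit nearby. Conservation of σ identifies their exit points.
- It is closed. The transit time is the difference of the values of χ at the two ends, which is continuous in w. A limit arc therefore stays in U and ends at ψ_i(w). By Lemma 1(ii), it does not touch ∂U earlier.

The formula in terms of χ also extends the transit time holomorphically. Our discs stay at distance at least d(a_i)/2 ≥ γ/K from the singular sets, so |Q| ≥ 2^(−poly(s,β)) on them. Together with the last assertion of Lemma 2, this bounds the times.

By Lemma 1(ii), the same lower bound on |Q| holds along the real arcs. Their speed is therefore at least 2^(−poly(s,β)). At sufficiently high polynomial precision, Lemma 2 must report exit, so it evaluates ψ_i and the transit time. The derivative bounds and Cauchy's estimate control the propagation of errors. This proves (i).

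Finally, each ordinary step adds an error of at most ε/γ in w. Later transitions amplify it by at most 5/4 in total. This proves (ii). ∎

**Proof of Lemma 4.** Put e(ξ) = f(ξ) − ξ, and interpolate it at ν + 1 equally spaced points of [−1, 1]. Hermite's remainder formula on the circle of radius 10 bounds the error on the unit disc by O(M(2/9)^ν). Errors in the data are amplified there by 2^O(ν). We can therefore compute a rational polynomial P of degree at most ν = O(log(M/ζ)) with

|e − P| ≤ ζ/100 on |ξ| ≤ 1.

Let Z be its set of roots.

*Choosing the points.* At ξ_j, put E = P(ξ_j). If E ≤ 2ζ, stop with (a). Otherwise, if ξ_j + E > 1/2, stop with (b). Otherwise choose a rational ρ between one half of, and all of,

min(1/2, dist(ξ_j, Z))/(10ν).

This needs only polynomial precision, since E > 2ζ keeps ξ_j at distance at least a constant times ζ/M from Z. Factoring P shows that

|e − E| ≤ E/8 on |ξ − ξ_j| ≤ ρ.  (7)

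Set m_j = max(1, ⌊ρ/(10E)⌋). Let ξ_(j+1) approximate f^(m_j)(ξ_j) to within ζ/(10M).

If m_j ≥ 2, the iterates stay in the disc of (7). If m_j = 1, the iterate is at most 1/2 + ζ. So ξ_(j+1) ≤ 3/4 in both cases.

Since f is increasing, e is positive at the exact iterate f^(m_j)(ξ_j). Cauchy's estimate then gives e(ξ_(j+1)) ≥ −ζ. With the hypothesis on ξ₀, this justifies conclusion (a). Conclusion (b) follows directly from its test.

*Counting the points.* We have m_j E ≥ max(2ζ, ρ/20). So ξ_(j+1) − ξ_j is at least an absolute constant times W(ξ_j), where

W(ξ) = max(ζ, min(1, dist(ξ, Z))/ν).

The function W is 1-Lipschitz, so each move adds at least an absolute constant to ∫ dξ/W. Over [0, 1] this integral is O(ν² log(1/ζ)), which bounds l.

*Computing the iterates.* The case m_j = 1 is a direct evaluation, so assume m_j ≥ 2. For F holomorphic near the disc of (7), write ∇F = F ∘ f − F, and let ‖F‖ be its maximum modulus on that disc.

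Fix i ≤ m_j, and shrink the radius by ρ/i at each application of ∇. Since |e| ≤ 9ρ/(80m_j), Cauchy's estimate shows that each application multiplies the norm by at most

(9ρ/(80m_j)) / (ρ/i − 9ρ/(80m_j)) ≤ i/(7m_j).

For m ≤ m_j, the binomial coefficient C(m, i) is at most (3m_j/i)^i. Hence

C(m, i) |∇^i F(ξ_j)| ≤ 2^(−i)‖F‖.  (8)

Newton's formulas read

f^m(ξ_j) = Σ_i C(m, i) ∇^i id(ξ_j),

Σ_(i<m) Θ(f^i(ξ_j)) = Σ_i C(m, i + 1) ∇^i Θ(ξ_j).

By (8) and C(m, i + 1) ≤ m C(m, i), the first J = O(r + log M + log m_j) terms give r bits. These terms are finite differences of values along the first min(J, m) iterates. Errors in those values are amplified by at most (2m_j)^O(J). Since m_j ≤ 1/ζ, polynomial precision suffices. ∎

### C. The Planar Solver

**Proof of Lemma 5.** Form a polygonal curve Γ through the recorded points. Each step contributes a chord of its room, and each leap contributes a *slide* along its gate. We show by induction that Γ is simple and meets each gate in monotone order.

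*Leaps.* By induction, a₀, a_k and a_(2k) are in monotone order. Thus Δ_k/Δ₀ > 0, and f is increasing.

By Lemma 3(ii) and Δ_k/Δ₀ ≤ K/γ, a computed lap differs from f by at most 2GKγ² ≤ ζ/2 in the coordinate ξ. The last lap went from a smaller coordinate to ξ₀, so f(ξ₀) ≥ ξ₀ − ζ. The other hypotheses of Lemma 4 follow from Lemma 3(i).

The slide continues in the established direction along g₀, so it misses the earlier part of Γ. After outcome (b), the next k steps follow the same gates unless the algorithm stops. They return to g₀ at a coordinate of at least

f(ξ_l) − ζ/2 > max(ξ_l, 1/4).  (9)

In particular, the next visit to g₀ lies beyond the slide.

*Chords.* A chord joins an entry gate to an exit gate. These lie on different sides of a convex room, so the open chord lies in its interior.

Consider a new chord and an earlier chord of the same room. Their starting points differ, by induction. The exact arcs from these points are disjoint, by uniqueness of trajectories and Lemma 1(ii). Their endpoints therefore do not alternate on the boundary of the room.

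Rounding moves each exit point along the closures of exit gates, by a distance K^O(1) ε. It passes no entry point. The two rounded exit points are more than γ apart, by line 3 of the algorithm. The cyclic order of the four endpoints is therefore unchanged, and the chords are disjoint.

*Order on a gate.* Consider three successive visits to a gate. Take the part of Γ from the first departure to the second arrival, and close it with the gate segment between these points. This is a Jordan curve.

All visits cross the gate in the same direction. After the second arrival, Γ therefore lies in the component adjacent to the downstream side of the closing segment. The upstream side of the gate, up to the second arrival, is adjacent to the other component. The third arrival must thus lie beyond the second. If the second visit included a slide, it lies beyond the slide by (9). This completes the induction.

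Finally, take two chords from g to g′. A chord that starts on g between them and crosses neither must end on g′. By monotonicity, this applies to every step from g taken between the two. ∎

**Proof of Lemma 6.** On each gate, measure lengths with the density du/max(d(u), γ²). Each gate has length O(β). Let Φ be the sum, over all gates, of the length between the first and the latest recorded point. By Lemma 5, Φ is nondecreasing, and Φ = O(Gβ).

Put κ = 1/(1000C₁G). Call a block of 8G consecutive recorded steps *quiet* if Φ grows by less than κ during it and none of its steps uses an ordered pair of gates for the first time. Among disjoint blocks, only G² + O(Gβ/κ) = O(G²β) can fail to be quiet. It remains to show that quiet blocks do not exist.

Suppose a block is quiet. Take two of its points a, a′ on one gate, at Euclidean distance more than γ. Since d is 1-Lipschitz,

|a′ − a| ≤ 2κ max(d(a), γ²).

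As |a′ − a| ≥ γ/K > γ², the maximum equals d(a). Any two parallel runs in the block therefore have

Λ ≥ 1/(2κ) = 500C₁G.  (10)

By the last part of Lemma 5, all steps of the block that start on the same gate end on the same gate. After at most G steps, the sequence of gates is thus periodic, with period k ≤ G. By (10), a leap occurs between steps 2G and 5G of the block. Its two laps lie in the block. Let Δ_i, Λ and R be its parameters.

No further leap can occur until two more laps are complete. Let a*₀, …, a*_k be the second of these, and put Δ*_i = a*_i − a_i. Its starting point has ξ > 1/4. This follows from (9), or from monotonicity if the leap had ξ₀ > 1/2. Hence Δ*₀/Δ₀ ≥ R/40.

This lap is parallel to a₀, …, a_k, and the pair satisfies (10). Apply Lemma 3(iii) to both pairs, which share their first run. We get

|Δ*_i| ≥ (9/16)(R/40)|Δ_i| ≥ (R/80)|Δ_i|.

Take i attaining the minimum in (3), and use R ≥ Λ/(2C₁G). Then |Δ*_i| ≥ d(a_i)/(160C₁G). This contradicts (10) for the new pair. ∎

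**Proof of Lemma 7.** The closed part determines a cyclic sequence of gates, including those crossed during leaps. Consecutive gates are an entry gate and an exit gate of one room. In particular, at least two distinct gates occur.

All these gates meet a set of diameter D. For c large, the choice of K implies that they share an endpoint w, at distance K^O(1) D from that set.

Near w, the rooms are wedges of angle at most π. A gate can be crossed in only one direction, so the sequence goes all the way around w, say counterclockwise. It crosses every ray separating two wedges. By continuity, the direction r of each such ray satisfies det(r, v(w)) ≥ 0.

If v(w) ≠ 0, all the rays lie in a closed half-plane. Some wedge then has angle exactly π, so its entry and exit gates lie on a single side of its room. This contradicts Lemma 1(i). Hence v(w) = 0, and the Lipschitz bound finishes the proof. ∎

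**Proof of Theorem 1.** The case n = 1 reduces to n = 2 by adding a coordinate with zero velocity. So let n = 2.

By Lemmas 2–6, the algorithm produces at most J = poly(s, β) legs in polynomial time. Bit lengths do not accumulate, because starting points are rounded in their gate coordinates to one fixed polynomial precision.

A unit of ξ has Euclidean length at most K. Each junction between legs, including the closing one, therefore requires a jump of at most 2γ.

Every leg can be evaluated at a given time to accuracy γ in polynomial time. For a step, this is Lemma 2. For a leap, bisect on m using the time sums of Lemma 4, compute f^m, and follow one lap using Lemmas 3 and 2.

It remains to produce a pseudo-trajectory of duration 1.

1. If the legs last at least that long, truncate them.
2. Otherwise, if the list ends at rest, stand still afterwards. This adds at most ε to the defect.
3. If the list is closed with period at least √γ, repeat its closed part. This adds O(J√γ). The final position is found by reducing the time modulo the rational period.
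4. If the period is less than √γ, the closed part has diameter D ≤ K√γ + 2Jγ. Stand still at its end. By Lemma 7, this adds at most K^c D.

Round the final position to a rational point of Ω. In every case the defect is at most K^O(1) J 2^(−β/2). For a suitable polynomial β this is less than 2^(−b−1). Undoing the modification of the field in § 3.1 adds at most 2^(−b−1). ∎

### D. The Lower Bounds

**Proof of Theorem 2.** For the space bound, use Euler's method with step h = 2^(−poly(s,b)). After each step, project onto Ω and round to accuracy h². Each new point lies within 2^poly(s) h² of the exact time-h image of the previous one. The total defect is therefore at most 2^poly(s) h. Only the current point and a counter are stored.

For hardness we use the following known result. Every language in PSPACE is decided in polynomial space by a one-tape Turing machine whose step map is injective on all configurations where it is defined ([17], with the tape reduction of [6]). Fix such a machine for a PSPACE-complete language. Write (x, y, z) for the coordinates of R³.

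*The planar map.* As in [19], encode the tape symbols by the odd digits of an odd base B. Let x encode the tape from the head rightward, and let y encode the tape to its left. Give each state its own unit square, with the squares pairwise disjoint.

Fixing a non-halting state and the leading digits of x and y defines a closed rectangle R_i. These rectangles are disjoint. On each, a machine step is a rational affine map F with linear part diag(B^j, B^(−j)), where j ∈ {−1, 0, 1} is the head move.

Each F(R_i) is again specified by a state and two digit prefixes. If two such rectangles meet, they share the code of a configuration. Injectivity therefore makes the rectangles F(R_i) disjoint. Every code is at distance at least B^(−2) from the boundary of its rectangle R_i or halting square.

*Two exact moves.* The field (g(z), 1), with g a compactly supported rational CPA map into R², translates horizontal sections by ∫ g. Any rational translation arises in this way.

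To stretch sections, let ϱ(h) = max(0, min(1, h)). For rational a < 1, put h = z − ax − c and consider

v = (ϱ(z) − ϱ(h), 0, 1 − aϱ(h) + aϱ(z − c′)).

Take c, and then c′, large. Trajectories from a given rectangle at height 0 then pass the three layers one after another. Their velocity changes from (0, 0, 1) to (1, 0, 1), then to (0, 0, 1 − a), and back to (0, 0, 1). In the second layer h′ = 1 − a is constant. Direct integration gives

x ↦ (x + c)/(1 − a).

Thus x can be stretched by any positive rational factor, and so can y.

*Disjoint tubes.* We carry each R_i × {0} to F(R_i) × {Z} by the map F, for some height Z. Let c_i and c′_i be the centers of R_i and F(R_i), and let M be large. The motion is vertical up to height 3. It then has four stages.

1. Translate the rectangles simultaneously so that their centers are λc_i, with λ increasing from 1 to M. Disjoint axis-parallel rectangles stay disjoint under this motion.
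2. Stretch each rectangle to the shape of F(R_i) and restore its center. The horizontal space needed does not depend on M.
3. Move the centers from Mc_i to Mc′_i, following a fixed collision-free rational polygonal motion of points, scaled by M.
4. Reverse stage 1 for the rectangles F(R_i).

For M large the tubes are disjoint. Over each halting square, prescribe v = (0, 0, 1 − z) for 0 ≤ z ≤ 2. Translate the whole arrangement into {x > 2}.

*Closing the tubes.* Outside the region {x > 1, 0 < z < Z}, use the field

v₀ = ((−1 − z)₊ − (z − Z − 1)₊, 0, max(−1, min(1, x))).

It equals (0, 0, 1) where x ≥ 1 and −1 ≤ z ≤ Z + 1. In the variables (x, z) it is Hamiltonian, with a proper convex Hamiltonian. For x > 1, it therefore carries (x, y, Z) back to (x, y, 0) without entering that region.

Keep v₀ inside a box containing all the return paths. Keep the tube fields on disjoint rational polyhedral neighborhoods of the tubes. These prescriptions agree at z = 0 and z = Z. Prescribe zero on the boundary of a larger box Ω, triangulate Ω compatibly with all the affine pieces, and assign zero to the remaining vertices. This defines one rational CPA field v.

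*Robustness.* Consider a pseudo-trajectory of v, of any duration, with total defect δ. Suppose it is at a point (p_j, z) with p_j ∈ R_i and |z + 1/2| ≤ 1/4. The exact trajectory from this point makes one circuit and reaches (F(p_j), −1/2) within a fixed time t₀.

By Grönwall's inequality, the pseudo-trajectory is at that moment within Cδ_j of this point. Here C is fixed and δ_j is the defect spent on the circuit. Its height is again within 1/4 of −1/2, and its horizontal position satisfies

|p_(j+1) − F(p_j)| ≤ Cδ_j.

Start at height −1/2 from the code of an initial configuration, and let S bound the space used by the machine. The linear part of any sequence of steps in this computation is diag(B^j, B^(−j)) with |j| ≤ S. By induction, the horizontal error never exceeds CB^S δ. For δ = 2^(−b), with a suitable b = O(S), this is less than B^(−2)/2. The pseudo-trajectory therefore visits the correct rectangles.

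After at most 2^O(S) circuits it reaches the correct halting square. It stays over that square, because the field there is vertical and attracts to z = 1. Its position at a suitable integer time t = 2^O(S) thus reveals whether the machine accepts.

The defect is invariant under rescaling of time. Hence every 2^(−b)-solution for the field tv decides the instance. The starting point and t have polynomially many bits. ∎

**Proof of Proposition 1.** Let there be k terms, and put X = 2k and c_i = b_i(1 − a_i)/2. On [2i − 2, 2i], let g rise linearly from 1 to a_i at the midpoint and fall linearly back to 1, and let h = c_i(g − 1). For x ≥ X, put g = min(1, X + 2 − x) and h = 0. Consider

x′ = g(x),  y′ = h(x) + max(−(x − X)₊, min(y, (x − X)₊)).

Crossing the i-th interval takes time 2 ln a_i/(a_i − 1) and changes y by 2c_i + b_i ln a_i. The trajectory from (0, −2Σc_i) therefore reaches x = X with y = Σ b_i ln a_i.

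Put W = Σ |b_i| a_i. The number e^y is a ratio of integers not exceeding e^W, so y = 0 or |y| ≥ e^(−W)/2. By time X + 1 we have x ≥ X + 1. From then on y keeps its sign, and |y| grows at rate at least min(|y|, 1). At time t = X + W + 3, y is zero, at least 1, or at most −1, according to the sign of the sum.

Take Ω = [0, X + 2] × [−Y, Y], and clip y′ to [−Y − y, Y − y] to meet the boundary condition. For a sufficiently large Y with polynomially many bits, the clipping does not affect this trajectory up to time t. The field has polynomially many rational affine pieces. Triangulating them and multiplying the field by t gives the required input. ∎
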